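# Optimal Single-Letter Bounds on InfoNCE and Its Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K$ candidates and the best critic, the InfoNCE objective equals a $K$-way Jensen–Shannon divergence. Ryu et al. (2025) stated an upper bound on this quantity in terms of the Kullback–Leibler (KL) divergence. We show that their bound fails for every $K\ge2$, and we replace it with two-sided bounds that hold for every pair of distributions. Explicit $f$-divergences determine the InfoNCE value within $1/e$ nats, the same value within a factor $1+1/\log K$, and its gap to the KL divergence within a factor $2$. For each of these three problems and each $K$, we find the exact best constant and prove that no other $f$-divergence improves it. As consequences, we obtain a corrected KL bound, the leading term of the bias whenever the KL divergence is finite, and a one-shot characterization of soft covering in relative entropy.

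## 1 Introduction

InfoNCE (van den Oord et al., 2018) is a standard loss in contrastive learning and a common tool for estimating mutual information (MI). Its population value is at most the MI and at most $\log K$, where $K$ is the number of candidates (Poole et al., 2019). These two ceilings do not say how much information is missed on a given distribution.

Ryu, Yeddanapudi, Xu and Wornell (2025, Theorem 2) addressed this question in two steps. They identified the optimal InfoNCE value with a $K$-way Jensen–Shannon divergence, and they bounded that divergence from above by a function of the KL divergence. The first step is correct, but the second is not. Moreover, the KL divergence cannot locate the InfoNCE value: pairs with the same large KL divergence can have values near $0$ and near $\log K$.

In this paper, we ask how precisely this $K$-sample quantity can be described by a *single-letter* one, that is, by an $f$-divergence between the data and noise distributions. We answer the question exactly, for every $K$, under three criteria: additive error in the value, relative error in the value, and relative error in the bias. The best divergence for relative error in the value is that of binary noise-contrastive estimation (NCE) with $K-1$ noise samples. For additive error, it is binary NCE with a binomially distributed number of noise samples.

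The bounds need no boundedness or higher-moment assumption on the density ratio, and they carry over to MI with the same constants. Proofs are collected in Appendices A and B. We use natural logarithms and write $n\triangleq K-1$ throughout.

## 2 Preliminaries

Let $q_1$ be a data distribution and $q_0$ a noise distribution. Let $r$ be the density of the absolutely continuous part of $q_1$ with respect to $q_0$, and put $R=r(x)$ with $x\sim q_0$. For convex $f$ with $f(1)=0$, the $f$-divergence is
$$D_f\triangleq\mathbb E f(R)+f'(\infty)(1-\mathbb ER).$$
We abbreviate $D\triangleq D(q_1\|q_0)$. The symbol $N_p$ denotes a $\mathrm{Binomial}(n,p)$ variable.

### 2.1 Three Single-Letter Divergences

For $j\ge1$, let $m_j\triangleq\frac1jq_1+\frac{j-1}jq_0$. Comparing $q_1$ and $q_0$ with this mixture gives three $f$-divergences.

- **The skew KL divergence** is $L_K\triangleq D(q_1\|m_K)$.
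- **The NCE divergence** is $U_j\triangleq D(q_1\|m_j)+(j-1)D(q_0\|m_j)$. Up to an additive constant, it is the optimal value of binary NCE with $j-1$ noise samples per data sample (Gutmann and Hyvärinen, 2012). Note that $U_1=0$.
- **The residual divergence** is $G_K\triangleq K\,D(m_K\|q_0)$. It satisfies $D=U_K+G_K$.

### 2.2 Revisiting the KL Bound on InfoNCE

Let $Z$ be uniform on $[K]$. Given $Z$, draw $X_Z\sim q_1$ and the other $X_i\sim q_0$ independently. The $K$-way Jensen–Shannon divergence and the *bias* are
$$I_K\triangleq D_{K\text{-JS}}(q_1,q_0)=I(Z;X_{1:K}),\qquad \Delta_K\triangleq D-I_K.$$
The first part of Theorem 2 of Ryu et al. says that every positive critic $r_\theta$ satisfies
$$\mathcal D_{\rm InfoNCE}(\theta)\triangleq\mathbb E\log\frac{r_\theta(X_Z)}{\frac1K\sum_i r_\theta(X_i)}\le I_K,$$
with equality when $r_\theta\propto q_1/q_0$. The second part asserts that
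$$I_K\le D-\log\Bigl(1+\frac{e^D-1}{K}\Bigr).\tag{1}$$

The proof of (1) applies Jensen's inequality in the wrong direction. To see that the statement itself fails, consider the *conditioning pair* $q_1=q_0(\cdot\mid A)$ with $q_0(A)=p$. It has $D=\log(1/p)$, and its values of $\Delta_K$ and $G_K$ are
$$b_K(p)\triangleq\mathbb E\log\frac{1+N_p}{Kp},\qquad g_K(p)\triangleq g(np)-g(n),$$
where $g(\lambda)\triangleq(1+\lambda)\log(1+1/\lambda)-1$.

**Proposition 1.** *For every $K\ge2$ and $p\in(0,1)$, the conditioning pair violates (1).*

For example, when $K=4$ and $D=2$ bits, (1) gives $1.19\ldots$ bits, while the conditioning pair has $I_4=1.32\ldots$ bits. By continuity, violations also occur for strictly positive distributions.

There is also an obstacle to any bound based on $D$ alone. To *dilute* a pair by $s\in(0,1]$, replace each $q_i$ with $sq_i+(1-s)\delta_*$, where $*$ is a new point. This multiplies every $f$-divergence by $s$. Diluted conditioning pairs with $s\log(1/p)$ fixed all have the same KL divergence. Yet Theorem 2(b) below gives $I_K\le s(1+\log K)$, which vanishes as $s\to0$.

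## 3 Optimal Approximation by $f$-Divergences

Define three constants:
$$\omega_K\triangleq\max_{0\le\epsilon\le1}\epsilon\,\mathbb E\log\frac K{1+N_\epsilon},\qquad
c_K\triangleq\frac{\log K}{\log K+n\log(K/n)},\qquad
C_K\triangleq\sup_{0<p<1}\frac{b_K(p)}{g_K(p)}.$$
The first maximum is attained at a unique $\epsilon_K\in(0,1)$; see Appendix A. We use it to define one more $f$-divergence,
$$V_K\triangleq\sum_{j=0}^n\binom nj\epsilon_K^j(1-\epsilon_K)^{n-j}\,U_{j+1}.$$

Our main result consists of the following bounds and their converse.

**Theorem 2 (Two-sided bounds).** *For every $K\ge2$ and every pair $(q_1,q_0)$,*
$$\begin{aligned}
&\text{(a)}\qquad V_K\le I_K\le V_K+\omega_K,\\
&\text{(b)}\qquad c_KU_K\le I_K\le U_K,\\
&\text{(c)}\qquad G_K\le D-I_K\le C_KG_K\qquad\text{if }D<\infty.
\end{aligned}$$
*The constants satisfy $\omega_K<1/e$, $\;1/c_K<1+1/\log K$, and $C_K\le2$. As $K\to\infty$, we have $\omega_K\to1/e$ and*
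$$C_K\to C_\infty\triangleq\sup_{\lambda>0}\frac{\mathbb E\log\bigl((1+\mathrm{Poisson}(\lambda))/\lambda\bigr)}{g(\lambda)}.$$

**Theorem 3 (Optimality).** *Fix $K\ge2$, an arbitrary $f$-divergence $D_f$, and real numbers $a\le b$.*

*(a) If $D_f+a\le I_K\le D_f+b$ for all pairs, then $b-a\ge\omega_K$.*

*(b) If $a>0$ and $aD_f\le I_K\le bD_f$ for all pairs, then $b/a\ge1/c_K$.*

*(c) If $a>0$ and $aD_f\le D-I_K\le bD_f$ for all pairs with $D<\infty$, then $b/a\ge C_K$.*

*In each case, it suffices to assume the bounds on a three-point alphabet.*

These results have two readings. **First**, parts (a) and (b) show that softmax classification among $K$ candidates has nearly the same optimal value as binary classification, uniformly over distributions. For $K=2$, $V_2$ is the ordinary Jensen–Shannon divergence, $\omega_2=\frac14\log2$, and $c_2=\frac12$. **Second**, part (c) gives the size of the bias in every regime, whether it is large or exponentially small. Numerical evaluation gives $C_2\approx1.385$ and $C_\infty\approx1.556$. These decimals are not used in any proof.

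The upper bound in (c) follows from an exact extremal statement.

**Theorem 4 (Worst-case bias).** *Suppose $0<D<\infty$, and let $p\in(0,1)$ be the unique solution of $g_K(p)=G_K$. Then $\Delta_K\le b_K(p)$. Equality holds if and only if $(q_1,q_0)$ is a conditioning pair.*

The lower bound in (c) repairs (1).

**Corollary 5.** *If $D<\infty$, then*
$$\mathcal D_{\rm InfoNCE}(\theta)\le I_K\le D-\frac12\log\Bigl(1+\frac{e^D-1}K\Bigr).$$
*No larger universal constant can replace $\frac12$.*

### 3.1 Application: MI Estimation and Soft Covering

For a joint distribution $p_{XY}$ on standard Borel spaces, the optimal InfoNCE value is the average over $y$ of $I_K$ for the pair $(p_{X|Y=y},p_X)$. Averaging an $f$-divergence in this way gives the same $f$-divergence between $p_{XY}$ and $p_Xp_Y$.

**Corollary 6.** *Theorem 2 holds for this average, with $D=I(X;Y)$ and with $V_K,U_K,G_K$ evaluated at $(p_{XY},p_Xp_Y)$. The three constants remain optimal among all $f$-divergences.*

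The averaged bias is also the expected relative entropy in soft covering. Hence, for any channel with $I(X;Y)<\infty$ and any number $K\ge2$ of independent codewords $X_i\sim p_X$,
$$G_K\le\mathbb E\,D\Bigl(\frac1K\sum_{i=1}^Kp_{Y|X=X_i}\,\Big\|\,p_Y\Bigr)\le C_KG_K\le2G_K.\tag{2}$$

### 3.2 The Bias When $K\to\infty$

For a fixed pair, the factor $C_K$ disappears in the limit.

**Corollary 7.** *If $0<D<\infty$, then $\Delta_K/G_K\to1$ as $K\to\infty$. In particular, $K\Delta_K\to\frac12\chi^2(q_1\|q_0)\in(0,\infty]$. If $q_1(r>u)\sim Au^{-\alpha}$ as $u\to\infty$, with $A>0$ and $0<\alpha<1$, then*
$$\Delta_K\sim\frac{A\pi}{(1+\alpha)\sin(\pi\alpha)}\,K^{-\alpha}.$$

### 3.3 Discussion on Existing Bounds

**Skew divergence.** Lee and Shin (2022, Theorem 4.2) identified the optimal InfoNCE value with a skew KL divergence, and Ryu et al. pointed out a flaw in that argument. The direction $L_K\le I_K$ is valid. It is the Jensen step familiar from channel resolvability (e.g., Hou and Kramer, 2013). The next result gives the exact worst-case error of the identification.

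**Proposition 8.** *For every pair,*
$$0\le I_K-L_K\le\max_{0<a<1}a\log\frac{a+n}{Ka}<\frac1e,$$
*and the middle bound is attained for every $K\geq 2$.*

**Information combining.** The inequality $I_K\le U_K$, equivalently $G_K\le\Delta_K$, is an instance of the textbook single-letter bound for a memoryless channel, and we do not claim it as new. For $K=2$ and symmetric channels, the extremal role of erasures is known from information combining (Land et al., 2005; Sutskover et al., 2005). Our lower bound in Theorem 2(b) is deduced from an entropy inequality of Bristiel and Caputo (2024).

**Asymptotic results.** In their study of the shuffle model, Su et al. (2025, Theorem 4) obtained the expansion $I_K=D-\chi^2/(2K)+O(K^{-3/2})$. Corollary 7 also covers infinite $\chi^2$. Yassaee (2019) determined the asymptotic order of the middle term of (2) for memoryless channels, at rates above the MI and under an exponential moment condition. In comparison, (2) is one-shot and has optimal constants that do not depend on the channel.

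**Self-normalized estimation.** Phan et al. (2026) proved a moment-free upper bound of $D+\log2$ for a related expectation. There all $K$ candidates are drawn from $q_0$, so the quantity differs from $I_K$.

### 3.4 Extension to InfoNCE-anchor

InfoNCE-anchor (Ryu et al., 2025) adds a class $Z=0$ in which all candidates are noise. This class has prior $\nu/(K+\nu)$, and each other class has prior $1/(K+\nu)$. The optimal loss is $H(Z\mid X_{1:K})$, and we normalize the associated information as $I_{K;\nu}\triangleq\frac{K+\nu}KI(Z;X_{1:K})$.

**Proposition 9.** *For integers $K\ge1$ and $\nu\ge0$ with $M=K+\nu\ge2$, we have $I_M\le I_{K;\nu}\le U_M$. Hence $I_{K;\nu}$ obeys the bounds that Theorem 2(b) and (c) give for $I_M$.*

## 4 Concluding Remarks

For every number of candidates, we determined how closely an $f$-divergence can track InfoNCE and its bias, and we exhibited divergences that reach these limits. The results concern population values at the optimal critic, so they do not cover errors from learning the critic or from finite data. We proved $C_K\le2$ and $C_K\to C_\infty$, and we leave open whether $C_K\le C_\infty$ for every $K$.

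## Appendix A: A Laplace Representation of InfoNCE

We use Frullani-type integrals; see Merhav and Sason (2020) for other uses in information theory. All integrals in $t$ are over $(0,\infty)$.

Let $\eta(x)=x\log x$. For $r,s\ge0$, define
$$k_s(r)\triangleq\eta(r+s)-\eta(r)-\eta(s)=\int(1-e^{-rt})(1-e^{-st})\frac{dt}{t^2}.\tag{3}$$
The two expressions agree because both vanish at $r=0$ and have derivative $\log(1+s/r)$. Also put
$$\ell(r)\triangleq r\log\Bigl(1+\frac nr\Bigr),\qquad\kappa\triangleq n\log\frac Kn<1,\qquad\zeta(x)\triangleq1-x\log\Bigl(1+\frac1x\Bigr)=\int_0^1\frac{s\,ds}{x+s},$$
with $\ell(0)=0$ and $\zeta(0)=1$. Then $k_n(1)=\log K+\kappa$ and $c_Kk_n(1)=\log K$. The function $\zeta$ decreases, and $\frac1{2(x+1)}\le\zeta(x)\le\frac1{2x}$.

Let $R_1,R_2,\dots$ be independent copies of $R$, and write
$$S_j=R_1+\dots+R_j,\qquad\phi(t)=\mathbb Ee^{-tR}\in[e^{-t},1],\qquad H_K=H(Z\mid X_{1:K})=\log K-I_K.$$

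**Lemma 10.** *We have*
$$H_K=\mathbb E\Bigl[R_1\log\frac{S_K}{R_1}\Bigr]=\int\Bigl(1-\phi-\frac{1-\phi^K}K\Bigr)\frac{dt}{t^2},\tag{4}$$
$$U_j=k_{j-1}(1)-\mathbb Ek_{j-1}(R),\qquad L_K=\log K-\mathbb E\ell(R).\tag{5}$$
*If $\psi$ is the transform of another pair, then*
$$H_K[\phi]\ge H_K[\psi]+\int(1-\psi^n)(\psi-\phi)\frac{dt}{t^2}.\tag{6}$$
*If $D<\infty$, then*
$$\Delta_K=\mathbb E\,\eta\Bigl(\frac{S_K}K\Bigr)=\frac1K\int(\phi^K-e^{-Kt})\frac{dt}{t^2},\qquad G_K=\int e^{-nt}(\phi-e^{-t})\frac{dt}{t^2}.\tag{7}$$

*Proof.* A sample from the singular part of $q_1$ reveals $Z$. Elsewhere, $(Z,X_{1:K})$ has density $r(x_z)/K$ with respect to counting measure times $q_0^K$. This gives the first equality in (4), and equivalently
$$KH_K=\mathbb E\Bigl[\eta(S_K)-\sum_i\eta(R_i)\Bigr]=\sum_{j=1}^n\mathbb Ek_{S_j}(R_{j+1}).$$
By (3) and Tonelli's theorem, the last sum equals $\int(1-\phi)\sum_{j=1}^n(1-\phi^j)\,t^{-2}dt$. This proves (4).

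Let $B\sim\mathrm{Bernoulli}(1/j)$ and $X\sim q_B$. Then $U_j=jI(B;X)$, while $jH(B)=k_{j-1}(1)$ and $jH(B\mid X)=\mathbb Ek_{j-1}(R)$. The formula for $L_K$ follows from its definition.

Inequality (6) is the tangent inequality for the convex function $v\mapsto1-v-(1-v^K)/K$. Its integral converges absolutely, since $1-\psi^n\le\min\{1,nt\}$ and $|\psi-\phi|\le\min\{1,t\}$.

If $D<\infty$, then $\mathbb ER=1$ and $D=\mathbb E\eta(R)$. The formula for $KH_K$ then gives $\Delta_K=\mathbb E\eta(S_K/K)$. For $a\ge0$ and $b>0$,
$$a\log\frac ab-a+b=\int\bigl(e^{-at}-e^{-bt}+(a-b)te^{-bt}\bigr)\frac{dt}{t^2},$$
because both sides vanish to first order at $a=b$ and have second derivative $1/a$. The integrand is nonnegative. Taking expectations with $(a,b)=(S_K,K)$ and $(a,b)=(R+n,K)$ proves (7). ∎

**The erasure pair.** Let $q_i=(1-\epsilon)\delta_i+\epsilon\delta_*$ for $i=0,1$. Here $R\sim\mathrm{Bernoulli}(\epsilon)$, with transform $\psi_\epsilon=1-\epsilon+\epsilon e^{-t}$, so that $\psi_\epsilon^n=\mathbb Ee^{-tN_\epsilon}$. Denote the value of $H_K$ for this pair by $h(\epsilon)$. By (3) and (4),
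$$h(\epsilon)=\epsilon\,\mathbb E\log(1+N_\epsilon),\qquad h'(\epsilon)=\int(1-e^{-t})(1-\psi_\epsilon^n)\frac{dt}{t^2}=\mathbb Ek_{N_\epsilon}(1).\tag{8}$$
Since $k_j(1)$ strictly increases in $j$, the function $h$ is strictly convex. Also $h(0)=0$ and $h(1)=\log K$. Hence $\epsilon\log K-h(\epsilon)$ has a unique maximizer $\epsilon_K\in(0,1)$. Its maximum is $\omega_K$, and $h'(\epsilon_K)=\log K$.

We will also use the binomial formulas
$$\mathbb E\frac1{1+N_p}=\frac{1-(1-p)^K}{Kp},\qquad\mathbb E\frac1{(1+N_p)(2+N_p)}\le\frac1{K(K+1)p^2}.\tag{9}$$

## Appendix B: Deferred Proofs

### B.1 Proof of Proposition 1

Here $R\in\{0,1/p\}$, so (4) gives $I_K=\log K-\mathbb E\log(1+N_p)$. By strict concavity, this exceeds $\log K-\log(1+np)$, which is the right side of (1). ∎

### B.2 Proof of Theorem 2(b)

Taking $\psi=e^{-t}$ in (6) gives $H_K\ge\log K+\mathbb Ek_n(R)-k_n(1)$. By (5), this is $I_K\le U_K$.

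For the lower bound, we use Theorem 1.1 of Bristiel and Caputo (2024) with blocks of size $K-1$. It states that, for $K\ge3$ and every probability vector $\pi$ on $[K]$,
$$\sum_i\sum_{j\ne i}\pi_j\log\frac{n\pi_j}{1-\pi_i}\ge\frac{n\log n}{\log K}\bigl(\log K-H(\pi)\bigr).$$
For $K=2$, both sides vanish. The left side equals $n\log n-nH(\pi)-\sum_i\eta(1-\pi_i)$. Rearranging gives $-\sum_i\eta(1-\pi_i)\ge\kappa H(\pi)/\log K$, that is,
$$H(\pi)\le c_K\sum_iH\bigl(\mathrm{Bernoulli}(\pi_i)\bigr).$$
Apply this to the posterior of $Z$, and put $B_i=\mathbf 1\{Z=i\}$. Since conditioning reduces entropy,
$$H_K\le c_K\sum_iH(B_i\mid X_{1:K})\le c_K\sum_iH(B_i\mid X_i)=c_K\,\mathbb Ek_n(R).\tag{10}$$
Subtracting from $\log K=c_Kk_n(1)$ gives $I_K\ge c_KU_K$. The estimate on $c_K$ follows from $\kappa<1$. ∎

### B.3 Proof of Theorem 2(a)

Let $N=N_{\epsilon_K}$ and $k_*(r)=\mathbb Ek_N(r)$. By (8) and (5), $k_*(1)=\log K$ and $V_K=\log K-\mathbb Ek_*(R)$.

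**Upper bound.** Taking $\psi=\psi_{\epsilon_K}$ in (6) gives
$$H_K\ge h(\epsilon_K)+\mathbb Ek_*(R)-\epsilon_Kk_*(1)=\mathbb Ek_*(R)-\omega_K,$$
which is $I_K\le V_K+\omega_K$.

**Lower bound.** We must show $H_K\le\mathbb Ek_*(R)$. For $K=2$, we have $\epsilon_2=\frac12$ and $k_*=c_2k_1$, so this is (10). Assume $K\ge3$. Jensen's inequality in (4), conditionally on $R_1$, gives
$$H_K\le\mathbb E\ell(R).\tag{11}$$
By (10) and (11), it suffices to show that $k_*$ dominates a convex combination of $\ell$ and $c_Kk_n$. All three functions equal $0$ at $0$ and $\log K$ at $1$. We choose the combination by matching slopes at $1$.

*Step 1: comparing the slopes.* We have
$$\ell'(1)=\log K-\frac nK,\qquad c_Kk_n'(1)=\log K-c_K\kappa,\qquad k_*'(1)=\mathbb E\log(1+N).$$
Since $1/(c_K\kappa)=1/\kappa+1/\log K>1+1/n$, it follows that $\ell'(1)<c_Kk_n'(1)$.

We claim that also $\ell'(1)\le k_*'(1)$. If $\epsilon_K\ge\frac12$, stochastic monotonicity, Jensen's inequality and (9) give
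$$k_*'(1)\ge\log K-\log(2-2^{1-K})\ge\log K-\frac nK.$$
The last step uses $\log\frac74<\frac23$ for $K=3$, and $\log2<\frac34$ for $K\ge4$.

Suppose instead that $\epsilon_K\le\frac12$. The identities $k_j(1)=\log(1+j)+1-\zeta(j)$ and $k_*(1)=\log K$ give $k_*'(1)=\log K-1+\mathbb E\zeta(N)$. Since $\zeta(j)\ge\frac1{2(j+1)}+\frac12\mathbf 1\{j=0\}$,
$$\mathbb E\zeta(N)\ge\mathbb E\zeta(N_{1/2})\ge\frac{1-2^{-K}}K+2^{-K}\ge\frac1K.$$
This proves the claim. Consequently there is a real number $\beta\le1$ such that
$$d\triangleq k_*-\beta\ell-(1-\beta)c_Kk_n$$
satisfies $d(0)=d(1)=d'(1)=0$. Moreover, $d'(r)\to0$ as $r\to\infty$.

*Step 2: the weight $\beta$ is positive.* By Rolle's theorem, $d'$ has a zero in $(0,1)$. Applying the theorem again, $d''$ has zeros $r_1\in(0,1)$ and $r_2\in(1,\infty)$.

Put $y=n/(r+n)\in(0,1)$. From $-rk_s''(r)=s/(r+s)$ and $-r\ell''(r)=y^2$, we obtain
$$-\frac{r\,d''(r)}y=\xi(y)-\beta y-(1-\beta)c_K,\qquad\xi(y)\triangleq\mathbb E\frac N{n-(n-N)y}.\tag{12}$$
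Since $\mathbb P(0<N<n)>0$, the function $\xi$ is strictly increasing and strictly convex. The right side of (12) has two distinct zeros, so $\beta$ is the slope of a secant of $\xi$. Thus $\beta\in(0,1]$.

*Step 3: $d$ is nonnegative.* By strict convexity, the right side of (12) is negative between its two zeros and positive outside them. Hence $d$ is convex on $[r_1,r_2]$, and concave on $[0,r_1]$ and on $[r_2,\infty)$.

- On $[r_1,r_2]$, we have $d\ge0$ because $d(1)=d'(1)=0$.
- On $[0,r_1]$, $d$ is concave with nonnegative endpoint values, so $d\geq 0$.
- On $[r_2,\infty)$, $d'$ decreases to $0$, so $d\ge d(r_2)\ge0$.

Therefore
$$H_K\le\beta\,\mathbb E\ell(R)+(1-\beta)c_K\,\mathbb Ek_n(R)\le\mathbb Ek_*(R).$$

**The constant.** For $0<\epsilon<1$, Jensen's inequality and (9) give
$$\log(K\epsilon)<\mathbb E\log(1+N_\epsilon)\le\log(1+n\epsilon).$$
The left inequality yields $\omega_K<\max_\epsilon\epsilon\log(1/\epsilon)=1/e$. The right one, at $\epsilon=1/e$, yields $\liminf_K\omega_K\ge1/e$. ∎

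### B.4 Proof of Theorem 4

Since $-\lambda g'(\lambda)=\zeta(\lambda)>0$, the function $g_K$ decreases continuously from $\infty$ to $0$ on $(0,1]$. So $p$ exists and is unique.

Let $\psi(t)=1-p+pe^{-t/p}$ be the transform of the conditioning pair. If $\phi\equiv\psi$, uniqueness of Laplace transforms shows that $(q_1,q_0)$ is a conditioning pair, and equality holds. Conversely, a conditioning pair has $\phi\equiv\psi$ by the uniqueness of $p$. Suppose from now on that $\phi\not\equiv\psi$. By (7),
$$\int e^{-nt}(\phi-\psi)\frac{dt}{t^2}=0.\tag{13}$$

We use a single-crossing argument in the manner of Karlin and Novikoff (1963). We have
$$(\phi-\psi)'(t)=e^{-t/p}\Bigl(1-\mathbb E\bigl[Re^{t(1/p-R)}\bigr]\Bigr).$$
The factor in parentheses is concave in $t$ and vanishes at $0$, so once negative it stays negative. Thus $\phi-\psi$ starts at $0$, is first nondecreasing, and is then decreasing. By (13), it takes both signs. Hence there is $t_0\in(0,\infty)$ with $\phi\ge\psi$ on $[0,t_0]$ and $\phi\le\psi$ on $[t_0,\infty)$.

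The function $z(t)=e^t\phi(t)=\mathbb Ee^{t(1-R)}$ is convex with $z'(0)=0$, so it is nondecreasing. For every $t$, it follows that
$$\frac{\phi^K-\psi^K}K\le\phi^n(\phi-\psi)=z(t)^ne^{-nt}(\phi-\psi)\le z(t_0)^ne^{-nt}(\phi-\psi).$$
The first inequality is strict wherever $\phi\ne\psi$. Integrating against $t^{-2}dt$ and using (7) and (13) gives $\Delta_K<b_K(p)$. ∎

### B.5 Proof of Theorem 2(c)

The case $D=0$ is trivial. The lower bound is $I_K\le U_K=D-G_K$. The upper bound follows from Theorem 4 and the definition of $C_K$.

**The bound $C_K\le2$.** Let $f_1(r)=r\log\frac{r+n}K$ and $f_2(r)=(r+n)\log\frac{r+n}K$. By (11), $\Delta_K\le D-L_K=\mathbb Ef_1(R)$, while $G_K=\mathbb Ef_2(R)$. The function $2f_2-f_1$ vanishes at $1$ and has second derivative $r/(r+n)^2\ge0$. Jensen's inequality therefore gives $\Delta_K\le2G_K$ for every pair, and in particular for conditioning pairs.

**The limit.** For any function $F$ on $\{0,\dots,n\}$,
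$$p\frac d{dp}\mathbb EF(N_p)=\mathbb E\bigl[N_p\bigl(F(N_p)-F(N_p-1)\bigr)\bigr],$$
where the term with $N_p=0$ is zero. Hence $-pb_K'(p)=\mathbb E\zeta(N_p)$. Since $b_K(1)=g_K(1)=0$, we get, with $\lambda=np$,
$$b_K(p)=\int_\lambda^n\mathbb E\zeta(N_{x/n})\frac{dx}x,\qquad g_K(p)=\int_\lambda^n\zeta(x)\frac{dx}x.\tag{14}$$

For integers $j\ge0$, we have $\zeta(j)\le\frac1{2(j+1)}+\frac1{(j+1)(j+2)}$. This is direct for $j=0,1$, and follows from $\zeta(j)\le\frac1{2j}$ for $j\ge2$. By (9), $\mathbb E\zeta(N_{x/n})\le\frac1{2x}+\frac1{x^2}$. Together with $\zeta(x)\ge\frac1{2(x+1)}$ and (14), this gives
$$1\le\frac{b_K(p)}{g_K(p)}\le\Bigl(1+\frac1\lambda\Bigr)\Bigl(1+\frac2\lambda\Bigr).\tag{15}$$

Fix $\Lambda>0$. The variable $N_{\lambda/n}$ can be coupled with a $\mathrm{Poisson}(\lambda)$ variable at mean distance at most $\lambda^2/n$, and $\log(1+\cdot)$ is 1-Lipschitz. Thus $b_K(\lambda/n)$ and $g_K(\lambda/n)$ converge, uniformly in $\lambda\in(0,\Lambda]$, to the numerator and denominator defining $C_\infty$. The limiting denominator is at least $g(\Lambda)>0$ and the ratios are at most $2$, so the ratios also converge uniformly. Using (15) for $\lambda>\Lambda$ and letting $\Lambda\to\infty$ gives $C_K\to C_\infty$. ∎

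### B.6 Proof of Theorem 3

The erasure pair is the dilution of $(\delta_1,\delta_0)$ by $1-\epsilon$. It therefore has $D_f=(1-\epsilon)F_0$ for a constant $F_0$, and $I_K=\log K-h(\epsilon)$. The hypothesis of either (a) or (b) forces $F_0<\infty$.

(a) Let $w(\epsilon)=I_K-D_f\in[a,b]$ along this family. Since $D_f$ is affine in $\epsilon$,
$$\omega_K=w(\epsilon_K)-(1-\epsilon_K)w(0)-\epsilon_Kw(1)\le b-a.$$

(b) At $\epsilon=0$, we get $aF_0\le\log K$. Dividing the upper bound by $1-\epsilon$ and letting $\epsilon\to1$ gives $bF_0\ge h'(1)=k_n(1)$. Thus $b/a\ge k_n(1)/\log K=1/c_K$.

(c) Take a conditioning pair with parameter $p$, transform $\psi$, and $f$-divergence $F_p$. Its dilution by $s$ has transform $s\psi+(1-s)e^{-t}$ and $f$-divergence $sF_p$. By (7), its bias divided by $s$ tends to $g_K(p)$ as $s\to0$. Dominated convergence applies because, by convexity, the difference quotient lies between $0$ and its value at $s=1$.

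Hence $aF_p\le g_K(p)$, while $s=1$ gives $b_K(p)\le bF_p$. So $b/a\ge b_K(p)/g_K(p)$ for every $p$.

All the pairs used here can be realized on three points. ∎

### B.7 Proofs of Corollaries 5–7

Applying $(1+x)\log(1+x)-x=x\int_0^1\log(1+sx)\,ds$ at $x=(R-1)/K$ gives
$$G_K=\int_0^1T(s/K)\,ds,\qquad T(a)\triangleq\mathbb E\bigl[(R-1)\log(1-a+aR)\bigr].\tag{16}$$

*Corollary 7.* By (7) and dominated convergence, $G_K\to0$. Let $g_K(p_K)=G_K$. Then $g(np_K)=G_K+g(n)\to0$, so $np_K\to\infty$. Theorem 4, (15) and the bound $G_K\le\Delta_K$ give $\Delta_K/G_K\to1$.

For $s\in[0,1]$, the quantity $K(R-1)\log(1+s(R-1)/K)$ lies in $[0,2(R-1)^2]$ and tends to $s(R-1)^2$. So $KG_K\to\chi^2/2$. This follows from dominated convergence if $\chi^2<\infty$, and from Fatou's lemma otherwise.

As $a\to0$, we have $T(a)=\mathbb E_{q_1}\log(1+ar)+O(a)$. Under the tail assumption, dominated convergence gives
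$$\mathbb E_{q_1}\log(1+ar)=\int_0^\infty\frac{q_1(r>u/a)}{1+u}\,du\sim\frac{A\pi}{\sin(\pi\alpha)}\,a^\alpha.$$
Substituting into (16) proves the last claim.

*Corollary 5.* Let $0\le a<1$. Jensen's inequality gives $\mathbb E\log(1-a+aR)\le0$. Since $u\mapsto\log(1-a+ae^u)$ is convex, it also gives
$$\mathbb E_{q_1}\log(1-a+ar)\ge\log(1-a+ae^D).$$
With $v=(e^D-1)/K$, we obtain $T(s/K)\ge\log(1+sv)\ge s\log(1+v)$. By (16), $\Delta_K\ge G_K\ge\frac12\log(1+v)$.

A conditioning pair has $\chi^2=e^D-1$. For a fixed such pair, Corollary 7 gives $\Delta_K/\log(1+v)\to\frac12$, so the constant cannot be increased.

*Corollary 6.* Apply Theorem 2 for each $y$ and average. Inequality (2) follows from $\Delta_K=\mathbb E\eta(S_K/K)$ with $R_i=\frac{dp_{XY}}{d(p_Xp_Y)}(X_i,y)$.

For optimality, note that all the quantities depend only on the law of $R$. Given such a law, let $Y$ be uniform on $\mathbb R/\mathbb Z$ and put $X=Y+W$, with $W$ independent of $Y$. Choose the law of $W$ to have an atom of mass $1-\mathbb ER$ and a density that is distributed as $R$ under the uniform measure. Then every pair $(p_{X|Y=y},p_X)$ has the prescribed law of $R$, so the examples of Appendix B.6 occur in the MI setting. ∎

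### B.8 Proof of Proposition 8

The lower bound is (11). The function $\ell(a)-a\log K=a\log\frac{a+n}{Ka}$ is strictly concave and vanishes at $0$ and $1$. Let $a\in(0,1)$ be its maximizer, so that $\ell'(a)=\log K=k_{na}'(a)$.

The pair $q_0=\delta_0$, $q_1=a\delta_0+(1-a)\delta_1$ has $R\equiv a$ and $H_K=a\log K$, so it attains the stated bound. Taking its transform $\psi=e^{-at}$ in (6) gives, for every pair,
$$I_K-L_K=\mathbb E\ell(R)-H_K\le\mathbb E[\ell(R)-k_{na}(R)]+k_{na}(a)-a\log K.$$

With $y=n/(r+n)$, we have $(\ell-k_{na})'(r)=-\log(1-(1-a)y)-y$. This is strictly convex in $y$ and vanishes at $y=0$ and at $y=n/(a+n)$. It is therefore positive for $r<a$ and negative for $r>a$. Hence $\ell-k_{na}$ is maximized at $a$, and
$$I_K-L_K\le\ell(a)-a\log K<a\log(1/a)\le1/e.\qquad∎$$

### B.9 Proof of Proposition 9

The computation in Lemma 10, with $S_0=0$, gives
$$M\,H(Z\mid X_{1:K})=\sum_{j=0}^{K-1}\mathbb Ek_{\nu+S_j}(R_{j+1})=\int\bigl(K(1-\phi)-e^{-\nu t}(1-\phi^K)\bigr)\frac{dt}{t^2}.$$
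The value of this expression at $\phi=e^{-t}$ is $MH(Z)$. Subtracting, and writing $z=e^t\phi\ge1$, we obtain
$$I_{K;\nu}=\int\Bigl(\phi-e^{-t}-e^{-Mt}\,\frac{z^K-1}K\Bigr)\frac{dt}{t^2}.$$
The quantity $(z^K-1)/K=\int_1^zu^{K-1}du$ is nondecreasing in $K$. For fixed $M$, it follows that
$$I_M=I_{M;0}\le I_{K;\nu}\le I_{1;M-1}=U_M.\qquad∎$$
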